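# Successive cancellation singles out quantum systems among finite-dimensional unrestricted theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Kapshikar derived one-shot chain rules by an operational method, successive cancellation, in place of operator algebra. We determine which physical systems can support this decoding step. We consider probabilistic theories in which every system is finite-dimensional and every mathematically consistent state and test is allowed. Suppose that a bit can be read with high probability and that a second, prescribed test passes with high probability. We ask only that the two can be done in succession with probability exceeding $1/2$ by a margin that does not depend on the systems involved. We prove that every system of such a theory is a direct sum of real, complex and quaternionic quantum systems, and that all such sums occur. All Bell correlations of the theory, for any number of parties, are quantum. Under local tomography only complex systems remain. No symmetry, purification or algebraic axiom is assumed. Within this class of theories the same conclusions follow from Wakakuwa's gentle measurement principle, which was previously known to imply Tsirelson's bound.

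## 1 Introduction

The information measures of Shannon [Sha48] owe much of their usefulness to chain rules such as
$$I(XY:Z)+I(X:Y)=I(X:Z)+I(Y:XZ).$$
This identity describes a protocol. A receiver first decodes one message, and then uses it as side information to decode another. The protocol is called *successive cancellation*.

The identity also holds for the von Neumann entropy. In the one-shot setting it becomes a family of inequalities, and their proofs have mostly relied on the matrix structure of quantum theory [VDTR13]. Chakraborty and Kapshikar [CK23] proposed to use the protocol itself as the proof. They compared the rate of successive cancellation with a converse bound and obtained a chain rule for the hypothesis testing mutual information $I_H^\varepsilon$.

Their method requires that the first stage leave intact what the second stage needs. Classically this is automatic. In quantum theory it is supplied by the gentle measurement lemma [Win99].

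**Example 1.** Let a uniform bit $b$ be encoded in quantum states $\rho_b^{AR}$. Suppose that a measurement $(e_0,e_1)$ on $A$ finds $b$ with error at most $\varepsilon$, and that $\rho_b$ passes a test $g_b$ on $AR$ with probability at least $1-\varepsilon$. Measure $A$ with Kraus operators $\sqrt{e_b}$ and then apply $g_b$. Both stages succeed with probability at least $1-4\sqrt\varepsilon$, in every dimension.

The task in this example makes sense in any theory with states, tests and operations. In any such theory one can achieve about $1/2$, by guessing $b$ and leaving the system alone. We say that a theory *admits successive cancellation* if, for some $\varepsilon>0$, one can always beat $1/2$ by a fixed margin.

Since the operational method is not phrased in terms of operators, one might expect it to apply well beyond quantum theory. We show that, under two standard assumptions, this minimal form of it already forces the observables to be matrices.

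### 1.1 Our Contribution

The two assumptions are that every system is finite-dimensional, and that the theory is *unrestricted*: each positive normalised functional is a state, and each observable between $0$ and the unit is a test.

**Theorem 1 [Informal].** *In a finite-dimensional unrestricted theory that admits successive cancellation:*

1. *Every system is a direct sum of real, complex and quaternionic quantum systems.*
2. *Every Bell correlation, for any number of parties, is a finite-dimensional quantum correlation.*
3. *If the theory is locally tomographic, every system is a direct sum of complex quantum systems.*

*Conversely, every system in item 1 and every correlation in item 2 occurs in such a theory.*

Thus one system outside this list, however close to a quantum system, makes successive cancellation fail completely. There are then instances in which each stage alone is almost error-free, while no decoder for the two together is noticeably better than a guess.

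The classification also shows that the conclusion of the operational method holds wherever its decoding step is available.

**Theorem 2 [Informal].** *Every finite-dimensional unrestricted theory that admits successive cancellation obeys*
$$I_H^{O(\sqrt\varepsilon)}(AB:C)\ge I_H^{\varepsilon}(A:C)+I_H^{\varepsilon}(B:AC)-I_{\max}(A:B)-\log\tfrac1\varepsilon .$$

For complex quantum theory this is the chain rule of [CK23], and we claim no novelty in that case.

**Remark 1.** The closest earlier work is by Wakakuwa [Wak21], who proposed gentle measurement as a physical principle. He showed that it implies a chain inequality, hence information causality [Paw+09] and Tsirelson's bound; see also [WM12]. He also showed that it selects quantum theory within a one-parameter family of deformations. Those results do not need our two assumptions. His principle implies our hypothesis, so Theorem 1 selects quantum systems among *all* finite-dimensional unrestricted theories. Earlier, Pfister and Wehner [PW13] used an exact non-disturbance postulate to exclude non-classical polytopes.

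**Remark 2.** Quantum or Jordan structure has been derived from other postulates. These include reversible transitivity or purification [Har01, CDP11], spectrality with strong symmetry [BH19], and algebraic laws for a sequential product [Wet19]. The Jordan theorem of [BUW23], used in the two-principle derivation [Nak26], assumes homogeneity and transitivity on pure states. Further recent characterisations appear in [Cab26, DXRG26]. Our hypothesis is a single inequality on a decoding error. It does not mention pure states or reversible operations, and it does not require any measurement to be exactly non-disturbing.

**Remark 3.** Our hypothesis concerns the decoding step, with the second test fixed in advance as in [CK23]. We do not prove that the numerical inequality of Theorem 2 alone forces quantum structure. We also make no claim about infinite-dimensional or restricted theories.

### Organisation of the paper

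Section 2 contains the definitions and the facts we use. Section 3 gives an overview. In Section 4 we turn successive cancellation into symmetries of the cone of observables. In Section 5 we show that these symmetries force a Jordan algebra. Section 6 treats composite systems and proves Theorem 1. Theorem 2 is proved in Appendix A.

## 2 Preliminaries

### 2.1 Definitions

**Definition 1 (Theory).** We use the circuit framework of [CDP11]. There are systems, including a trivial one, and any two have a composite $AB$. Operations compose in sequence and in parallel by the usual rules for circuits; that is, they form a symmetric monoidal category. Closed circuits are probabilities, and these multiply under composition.

The theory is *finite-dimensional and unrestricted* if each system $A$ has a finite-dimensional real vector space $V_A$, a closed pointed convex cone $V_A^+$, and an interior point $u_A$ of that cone, such that:

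1. The operations from $A$ to the trivial system, called *tests*, are exactly the $e\in V_A$ with $0\le e\le u_A$. Moreover, $u_A\otimes u_B=u_{AB}$.
2. The operations from the trivial system to $A$ are exactly the positive functionals $\omega$ with $\omega(u_A)\le1$. Those with $\omega(u_A)=1$ are called *states*.
3. Preparing $\omega$ and then applying $e$ has probability $\omega(e)$.

From now on, "theory" means a theory of this kind. It is *locally tomographic* if the products $a\otimes b$ span $V_{AB}$ for all $A,B$. We assume this only where stated.

The probability of a circuit is linear in each state and each test that it contains. An operation $\mathcal M$ on $A$ therefore acts as a positive linear map on every $V_{AR}$, and $\mathcal M(a\otimes r)=\mathcal M(a)\otimes r$.

We identify $V_A$ with $V_A\otimes u_R\subseteq V_{AR}$. This is an order embedding, because preparing a state on $R$ gives a positive left inverse.

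A system with $\dim V_A\ge2$ has a test that takes both values $0$ and $1$ on states. Copies of such a system provide classical registers of any size.

**Definition 2 (Two-stage problem).** A *two-stage problem with error $\varepsilon$* consists of states $\rho_0,\rho_1$ of some $AR$, a test $e$ on $A$, and tests $g_0,g_1$ on $AR$, with
$$\rho_0(e)\le\varepsilon,\qquad \rho_1(e)\ge1-\varepsilon,\qquad \rho_b(g_b)\ge1-\varepsilon\quad(b=0,1).$$
A *decoder* is a pair of operations $\mathcal M_0,\mathcal M_1$ on $A$ with $\mathcal M_0u+\mathcal M_1u\le u$. Its *success probability* is
$$\tfrac12\rho_0(\mathcal M_0g_0)+\tfrac12\rho_1(\mathcal M_1g_1).$$

In [CK23], the bit $b$ corresponds to the first sender's message, $R$ holds the resources shared with the second sender, and $g_b$ is the event that the second message is decoded correctly.

**Definition 3 (Successive cancellation).** A theory *admits successive cancellation* if there are $\varepsilon,c\in(0,1)$ such that every two-stage problem with error $\varepsilon$ has a decoder with success probability at least $\frac12+c$.

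The decoder may depend on all the data of the problem. Wakakuwa's principle, with disturbance $\eta(\varepsilon)\to0$, gives success probability at least $1-\varepsilon-\eta(\varepsilon)$.

**Definition 4 (Generators).** For an ordered space $V$ as above, let $G$ be the identity component of the group of linear bijections that map $V^+$ onto itself. Let $\mathfrak g$ be its Lie algebra. We call the elements of $\mathfrak g$ *generators*.

### 2.2 Facts

**Fact 1 (Cross-positivity [SV70]).** A linear map $L$ is a generator if and only if $\omega(Lg)=0$ for every state $\omega$ and test $g$ with $\omega(g)=0$.

**Fact 2 (Straszewicz [Roc70, §18]).** A nonzero $f\in V^+$ is *exposed* by a state $\omega$ if $V^+\cap\ker\omega=\mathbb R_+f$. If $\dim V\ge2$, the exposed vectors span $V$.

**Fact 3 (Recurrence).** If $e^{tL}x$ is bounded for $t\in\mathbb R$, there are $t_k\to+\infty$ with $e^{-t_kL}x\to x$. Indeed, by the Jordan normal form the orbit is a trigonometric polynomial, and Dirichlet's approximation theorem applies.

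**Fact 4 (Linear Lie algebras [Bou89, Ch. I; Mos55]).** Let $\mathfrak g\subseteq\operatorname{End}V$ have solvable radical $\mathfrak r$. The ideal $\mathfrak n=[\mathfrak g,\mathfrak r]$ consists of nilpotent operators. If $\mathfrak n=0$, then $\mathfrak g=\mathfrak z\oplus\mathfrak s$ with $\mathfrak z$ central and $\mathfrak s$ semisimple. Given a Cartan involution $\vartheta$ of $\mathfrak s$, every finite-dimensional real $\mathfrak s$-module has an inner product for which $X^T=-\vartheta(X)$.

**Fact 5 (Koecher–Vinberg; Jordan–von Neumann–Wigner [FK94]).** Suppose that $G$ is transitive on the interior of $V^+$ and that $V^+$ is self-dual for some inner product. Then $V$ has a unique Euclidean Jordan product $\circ$ with unit $u$ whose squares form $V^+$.

Every Euclidean Jordan algebra is a direct sum of simple ones. These are:

- the Hermitian matrices $H_r(\mathbb K)$, with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$;
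- the spin factors, which have a basis $z,s_1,\dots,s_m$ with unit $z$ and $s_i\circ s_j=\delta_{ij}z$, where $m\ge2$;
- the Albert algebra $H_3(\mathbb O)$.

The spin factors with $m=2,3,5$ are $H_2(\mathbb R),H_2(\mathbb C),H_2(\mathbb H)$. The algebra embeds in complex Hermitian matrices exactly when it has no Albert summand.

**Fact 6 (Jordan algebras [FK94, HS84]).** In a Euclidean Jordan algebra:

1. Every element is a real linear combination of orthogonal projections. Projections $p,q$ with $p+q\le u$ are orthogonal.
2. Every generator has the form $x\mapsto a\circ x+Dx$. Here $Du=0$, and $D$ is skew for the associative inner product $\operatorname{tr}(x\circ y)$.
3. Let $q$ be a projection, $0\le x\le q$ and $0\le y\le u-q$. Then $q\circ(x+y)=x$, and $q$ *operator commutes* with $x+y$, meaning that their multiplication operators commute.

## 3 Overview of Techniques

### 3.1 The Main Idea

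In quantum theory, a weak measurement of an observable $f\ge0$ has the generator $L(x)=\frac12(fx+xf)$. It satisfies $Lu=f$, and it does not move any state on which $f$ vanishes. We show that a generator with these two properties exists in every theory that admits successive cancellation.

The required properties are linear equations for $L$. If they have no solution, linear duality gives two different prepare-and-test experiments that no intermediate operation can distinguish. We repeat these experiments many times to build a two-stage problem. The test $f$ shows that its bit is readable. The equivalence of the two experiments shows that reading the bit ruins the second stage.

### 3.2 Issues with General Cones

Three difficulties arise.

1. The duality relation has an error term supported on a state that does not trigger $f$. We control it by hiding a few active systems among many idle ones, somewhat as in position-based coding [AJW19].
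2. The generators make the cone homogeneous, but many homogeneous cones are not Jordan cones. We use the states that the generators leave fixed to obtain self-duality.
3. Knowing that each system is a Jordan algebra does not say how the systems compose. We therefore construct generators on $AR$ that preserve $V_A$.

### 3.3 A Warm-up: The Square

Consider a system whose states form a square with vertices $\omega_{by}$, where $b,y\in\{0,1\}$. Either coordinate can be measured without error. Choose $y$ uniformly, record it in $R$, and let the second test check $y$. This is a two-stage problem with error zero.

A decoder followed by the measurement of $y$ gives tests $E_{by}$ with sum at most $u$. The centre of the square satisfies
$$2\bar\omega=\omega_{00}+\omega_{11}=\omega_{01}+\omega_{10}.$$
Hence the success probability is at most
$$\tfrac14\sum_{b,y}\omega_{by}(E_{by})\le\tfrac12\sum_{b,y}\bar\omega(E_{by})\le\tfrac12 .$$
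Wakakuwa's argument against the Popescu–Rohrlich box is of this kind. The next section amplifies much weaker linear relations to the same conclusion.

## 4 From Successive Cancellation to Generators

**Proposition 1.** *Suppose that the theory admits successive cancellation. Let $f\in V_A^+$, and let $\omega_*$ be a state of $AR$ with $\omega_*(f)=0$. Then $V_{AR}$ has a generator $L$ with*
$$Lu=f,\qquad \omega_*\circ L=0,\qquad LV_A\subseteq V_A .$$

### 4.1 The Setup

Put $V=V_{AR}$ and rescale so that $f\le u$. Write $[\omega,g]$ for an elementary tensor in $V^*\otimes V$. It represents the experiment that prepares $\omega$, lets an operation act, and then applies $g$.

An operation $\mathcal M$ on $A^n$ defines an $n$-linear form on $V^*\otimes V$ by
$$\Phi_{\mathcal M}\big([\omega_1,g_1],\dots,[\omega_n,g_n]\big)=(\omega_1\otimes\dots\otimes\omega_n)\big(\mathcal M(g_1\otimes\dots\otimes g_n)\big).$$

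Let $\mathcal N$ be the span of the tensors $[\kappa,a]$ with $a\in V_A$ and $\kappa|_{V_A}=0$. The form $\Phi_{\mathcal M}$ vanishes whenever one of its arguments lies in $\mathcal N$. To see this, fix states and tests in all the other slots. What remains is an operation on one copy of $A$, and such an operation maps $V_A$ into itself.

Let $\mathcal Z$ be the span of the following:

- the subspace $\mathcal N$;
- the tensors $[\omega_*,h]$ with $h\in V$;
- the tensors $[\omega,g]$ with $\omega$ a state, $g$ a test and $\omega(g)=0$.

**Lemma 1.** *Suppose that $[\nu,u]\in\mathcal Z$ for some $\nu\in V^*$ with $\nu(f)\ne0$. Then for all $\varepsilon,\delta\in(0,1)$ there is a two-stage problem with error $\varepsilon$ on which every decoder succeeds with probability at most $(1+\delta)/2$.*

*Proof of Proposition 1 from Lemma 1.* By Definition 3 and Lemma 1, $[\nu,u]\in\mathcal Z$ implies $\nu(f)=0$. So the rule
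$$z+[\nu,u]\longmapsto\nu(f)\qquad(z\in\mathcal Z,\ \nu\in V^*)$$
is a well-defined linear functional. Extend it to $V^*\otimes V$. The extension has the form $[\omega,g]\mapsto\omega(Lg)$ for a linear map $L$, and $Lu=f$. Vanishing on the three parts of $\mathcal Z$ gives, respectively, $LV_A\subseteq V_A$, the identity $\omega_*\circ L=0$, and the condition of Fact 1. ∎

### 4.2 Proof of Lemma 1

**The relation.** Separating coefficients by sign, write
$$[\nu,u]=\sum_{i\in I_1}[\omega_i,k_i]-\sum_{i\in I_0}[\omega_i,k_i]+[\omega_*,h]+z. \tag{1}$$
Here the $\omega_i$ are positive functionals, the $k_i$ are tests with $\omega_i(k_i)=0$, and $z\in\mathcal N$.

Replace $\nu$ by $\nu-\nu(u)\omega_*$ and $h$ by $h-\nu(u)u$. This preserves (1) and the value $\nu(f)$, and it makes $\nu(u)=0$. Applying the contraction $[\omega,g]\mapsto\omega(g)$ to (1) now gives
$$\omega_*(h)=0. \tag{2}$$

Choose positive functionals $\nu_0,\nu_1$ with $\nu=\nu_1-\nu_0$ and $\nu_b\ge\sum_{i\in I_b}\omega_i$. A large multiple of a strictly positive functional will do for $\nu_0$. The two have the same mass, so after rescaling (1) they are states. Define
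$$\tau_b=\Big[\nu_b-\sum_{i\in I_b}\omega_i,\;u\Big]+\sum_{i\in I_b}[\omega_i,\,u-k_i].$$
After normalising the functionals in this sum, it takes the form
$$\tau_b=\sum_{x\in X_b}p_b(x)[\zeta_x,t_x],\qquad \zeta_x(t_x)=1,\qquad \sum_{x\in X_b}p_b(x)\zeta_x=\nu_b .$$
Here $X_0,X_1$ are disjoint finite sets, $p_b$ is a probability distribution, the $\zeta_x$ are states and the $t_x$ are tests. Equation (1) becomes
$$\tau_1-\tau_0=[\omega_*,h]+z. \tag{3}$$

**The encoding.** Fix $K\ge4/(\varepsilon\,\nu(f)^2)$. For large $n$, set $\theta=K/n$ and $\theta'=\theta/(1-\theta)$.

There are $n$ slots, each holding a copy of $AR$ and a classical label. To encode $b$, prepare the slots independently as follows:

- with probability $\theta p_b(x)$, use the state $\zeta_x$ and the label $x\in X_b$;
- with probability $1-\theta$, use the state $\omega_*$ and the label $*$.

Call the resulting state $\rho_b$. The decoder acts on $A^n$. The reference system consists of $R^n$ and the labels.

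**The first stage.** Apply $f$ in every slot and count the acceptances. Since $\omega_*(f)=0$, the count is binomial with mean $K\nu_b(f)$ and variance at most $K$. The two means differ by $K|\nu(f)|$. By Chebyshev's inequality, comparing the count with their midpoint finds $b$ with error at most $4/(K\nu(f)^2)\le\varepsilon$. This defines the test $e$ on $A^n$.

**The second stage.** Let $g_0=u$. To define $g_1$, choose $H>0$ with $-Hu\le h\le Hu$, and take $n$ so large that $\theta'H\le1$. Read the labels, and produce a number $W_j\ge0$ in each slot $j$:

- If the label is $x$, apply $t_x$. Put $W_j=1$ if it passes and $W_j=0$ otherwise.
- If the label is $*$, measure $\frac12(u\pm h/H)$ and put $W_j=1\mp\theta'H$.

The test $g_1$ accepts when $W=\prod_jW_j\ge1-\delta$.

In the undisturbed state $\rho_1$ the $W_j$ are independent. They have mean $1$, by $\zeta_x(t_x)=1$ and (2). Their second moments are at most $1+(\theta'H)^2$. Therefore
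$$\operatorname{Var}W\le\big(1+(\theta'H)^2\big)^n-1\longrightarrow0\qquad(n\to\infty),$$
because $\theta'=O(1/n)$. For large $n$ we get $\rho_1(g_1)\ge1-\varepsilon$. So this is a two-stage problem with error $\varepsilon$.

**The upper bound.** Put
$$\alpha_1=\theta\tau_1+(1-\theta)[\omega_*,u-\theta'h],\qquad \alpha_0=\theta\tau_0+(1-\theta)[\omega_*,u].$$
By (3), $\alpha_1-\alpha_0=\theta z\in\mathcal N$. Changing one argument at a time gives, for every operation $\mathcal M$ on $A^n$,
$$\Phi_{\mathcal M}(\alpha_1,\dots,\alpha_1)=\Phi_{\mathcal M}(\alpha_0,\dots,\alpha_0). \tag{4}$$

Consider the experiment that prepares $\rho_1$, applies $\mathcal M$, and then measures $W$, recording $0$ if $\mathcal M$ does not occur. The left side of (4) is the expected value recorded. Since $W\ge0$, it is at least $(1-\delta)\rho_1(\mathcal Mg_1)$.

The right side of (4) is the probability, starting from $\rho_0$, that $\mathcal M$ occurs and all the tests $t_x$ named by the labels pass. It is at most $\rho_0(\mathcal Mu)$. Hence
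$$\rho_1(\mathcal Mg_1)\le\rho_0(\mathcal Mu)+\delta .$$
For any decoder, it follows that
$$\rho_0(\mathcal M_0g_0)+\rho_1(\mathcal M_1g_1)\le\rho_0(\mathcal M_0u)+\rho_0(\mathcal M_1u)+\delta\le1+\delta .$$
This proves the lemma. ∎

**Remark 4.** The problem just constructed is a tamper-evident seal: anyone can read the bit, but an operation that does so reliably is detected. Perfect seals are impossible in quantum theory [BDM05]. When $R$ is trivial, our construction uses only mixtures of product states and classical labels.

## 5 From Generators to Jordan Algebras

**Proposition 2.** *Let $V$ be a finite-dimensional space ordered by a closed pointed cone with interior point $u$. Suppose that for every $f\in V^+$ and every state $\omega$ with $\omega(f)=0$, there is a generator $L$ with $Lu=f$ and $\omega\circ L=0$. Then $V$ is a Euclidean Jordan algebra with unit $u$ and cone of squares $V^+$.*

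The hypothesis is related to Connes' facial homogeneity [Con74] and to ellipticity in the sense of Alfsen and Shultz [AS03]. Those conditions are imposed on cones already known to be self-dual or spectral. Here neither property is assumed.

*Proof.* We may assume $\dim V\ge2$.

**Step 1: the cone is homogeneous.** By Fact 2, $\mathfrak gu=V$, so the orbit $Gu$ is open. We use the following observation, which holds for any group of automorphisms of such a cone:

> An open orbit in the interior of the cone is the whole interior.

Indeed, if $Gu$ is open, it contains the order interval $[(1-\eta)u,(1+\eta)u]$ for some $\eta>0$. By invariance it contains $[(1-\eta)w,(1+\eta)w]$ for every $w\in Gu$. If points $w_k\in Gu$ converge to an interior point, that point lies in the interval around $w_k$ for large $k$. So the orbit is both open and closed in the interior, which is connected.

Conjugating by elements of $G$, we see that the hypothesis now holds with any interior point $w$ in place of $u$.

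**Step 2: $\mathfrak n=0$.** Let $\mathfrak n$ be as in Fact 4, and define
$$F=\{x\in V^+:\mathfrak nx=0\},$$
$$F'=\{y\in V^+:\ x\le v+y\ \Rightarrow\ x\le v\ \text{ for all }x\in F,\ v\in V^+\}.$$
Since $\mathfrak n$ is an ideal, $F$ is $G$-invariant, and hence so is $F'$. Both are closed convex cones. To see that $F'$ is closed, let $y_k\to y$ with $y_k\in F'$, and suppose $x\le v+y$. For every $\eta>0$ we have $x\le v+\eta u+y_k$ for large $k$, so $x\le v+\eta u$. Hence $x\le v$.

Taking $x=y$ and $v=0$ shows that $F\cap F'=\{0\}$.

We claim that $F'=\{0\}$. By Engel's theorem there are ideals $0=\mathfrak n_0\subset\dots\subset\mathfrak n_l=\mathfrak n$ of $\mathfrak n$, each of codimension one in the next. Put $K_j=\{y\in F':\mathfrak n_jy=0\}$. This is a closed cone, invariant under $e^{tX}$ for $X\in\mathfrak n$.

Let $0\ne y\in K_j$ and $X\in\mathfrak n_{j+1}\setminus\mathfrak n_j$. Then $e^{tX}y$ is a polynomial in $t$. Its leading coefficient is nonzero, lies in $K_j$, and is annihilated by $X$, so it lies in $K_{j+1}$. Thus $K_0\ne\{0\}$ would imply $K_l\ne\{0\}$. But $K_0=F'$ and $K_l=F\cap F'=\{0\}$, which proves the claim.

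Next we show that an exposed vector $f\notin F$ would belong to $F'$. Let $\omega$ expose $f$. Suppose that $x\in F$, $v\in V^+$ and $x\le v+f$. We must prove $x\le v$. By adding $\eta u$ to $v$ and letting $\eta\to0$, we may assume that $v$ is interior.

Put $w=v+f$, and choose a generator with $Lw=f$ and $\omega\circ L=0$. The flow $e^{tL}$ preserves $\omega$, and therefore preserves the ray $V^+\cap\ker\omega$. So $Lf=\mu f$ for some real $\mu$, and
$$e^{-tL}w=w-\Big(\int_0^te^{-\mu s}\,ds\Big)f .$$
This vector stays in $V^+$ for all $t>0$, which forces $\mu>0$. It converges to
$$w_\infty=v+(1-\mu^{-1})f,\qquad Lw_\infty=0 .$$

The point $w_\infty$ is not interior. Otherwise $f\le Cw_\infty$ for some $C$, and applying the flow would give $e^{\mu t}f\le Cw_\infty$ for all $t$. Since $v$ is interior, we conclude that $\mu^{-1}>1$. Hence $w_\infty\le v$.

Because $f\notin F$, the functional $\omega$ is strictly positive on $F\setminus\{0\}$. The orbit $e^{tL}x$ stays in $F$ and has a constant value of $\omega$, so it is bounded. Take $t_k$ from Fact 3 and apply $e^{-t_kL}$ to $x\le w$. In the limit,
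$$x\le w_\infty\le v .$$

So such an $f$ would lie in $F'=\{0\}$, which is impossible. Every exposed vector therefore lies in $F$. These vectors span $V$, so $\mathfrak n=0$.

**Step 3: the cone is self-dual.** This step is standard. Write $\mathfrak g=\mathfrak z\oplus\mathfrak s$.

For $Z\in\mathfrak z$, choose $C$ with $-Cu\le Zu\le Cu$. Since $Z$ commutes with $G$, homogeneity and continuity give $-Cx\le Zx\le Cx$ for all $x\in V^+$. Every vector on an extreme ray is therefore an eigenvector of $Z$. It follows that $V$ is the direct sum of the real joint eigenspaces of $\mathfrak z$, and each of them is an $\mathfrak s$-module.

Fix a Cartan involution of $\mathfrak s$. Give each eigenspace an inner product from Fact 4, and declare the eigenspaces orthogonal. Then $\mathfrak g^T=\mathfrak g$, so $G$ also preserves the dual cone $V^\sharp\subseteq V$.

The interiors of $V^+$ and $V^\sharp$ meet. Otherwise some $y\ne0$ would satisfy $\langle y,V^+\rangle\ge0\ge\langle y,V^\sharp\rangle$. Then $y\in V^\sharp$, and so $\langle y,y\rangle\le0$.

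A common interior point has an open $G$-orbit. By the observation in Step 1, this orbit is the interior of each cone. Thus $V^\sharp=V^+$, and Fact 5 completes the proof. ∎

## 6 Classification for General Composite Systems

We now state Theorem 1 formally.

**Theorem 3.** *Suppose that a finite-dimensional unrestricted theory admits successive cancellation.*

1. *Each $V_A$ is order isomorphic, preserving the unit, to a finite direct sum of spaces $H_r(\mathbb K)$ with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$.*
2. *For any systems $A_1,\dots,A_k$, the space $V_{A_1\cdots A_k}$ can be represented as a unital Jordan algebra of complex Hermitian matrices. In this representation the $V_{A_i}$ are mutually commuting Jordan subalgebras, and $a_1\otimes\dots\otimes a_k=a_1\cdots a_k$. Every Bell correlation of the theory is produced by local measurements on a finite-dimensional quantum state.*
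3. *If the theory is locally tomographic, only $\mathbb K=\mathbb C$ is needed in item 1.*

*Conversely, every space in item 1 and every finite-dimensional quantum correlation occurs in some finite-dimensional unrestricted theory that admits successive cancellation.*

Throughout Sections 6.1 and 6.2 the theory admits successive cancellation. Proposition 1 with trivial $R$, followed by Proposition 2, shows that every $V_A$ is a Euclidean Jordan algebra. This includes the spaces of composite systems.

### 6.1 Subsystems

**Lemma 2.** *The inclusion $V_A\subseteq V_{AB}$ is a Jordan homomorphism. Elements $a\in V_A$ and $b\in V_B$ operator commute in $V_{AB}$, and $a\otimes b=a\circ b$.*

*Proof.* Let $p\ne0,u$ be a projection of $V_A$, and put $p'=u-p$. Let $\omega$ be the state $a\mapsto\operatorname{tr}(p'\circ a)/\operatorname{tr}p'$ of $A$. Apply Proposition 1 with $f=p$ and $\omega_*=\omega\otimes\sigma$, where $\sigma$ is any state of $B$.

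The resulting $L$ restricts to a generator of $V_A$. By Fact 6, this restriction is $a\mapsto p\circ a+Da$. Associativity of the trace form gives $\omega(p\circ a)=0$ for all $a$. Hence $\omega\circ D=0$. Since $D$ is skew, $Dp'=0$, and then $Dp=0$ as well. Therefore
$$Lp=p,\qquad Lp'=0 .$$

Now compute $x=p-p\circ p$ in the larger algebra $V_{AB}$. The spectral theorem gives $0\le x\le p$ and $x\le p'$. Applying the flow,
$$0\le e^{tL}x\le p',\qquad e^{tL}x\le e^tp\qquad(t\in\mathbb R).$$
The orbit is bounded and tends to zero as $t\to-\infty$. By Fact 3, $x=0$.

So projections of $V_A$ remain projections in $V_{AB}$. By Fact 6(1), orthogonal ones remain orthogonal, and the inclusion preserves squares. It is therefore a Jordan homomorphism.

Finally, let $p\in V_A$ and $q\in V_B$ be projections. Then
$$p=p\otimes q+p\otimes(u-q),\qquad 0\le p\otimes q\le q,\qquad 0\le p\otimes(u-q)\le u-q. \tag{5}$$
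By Fact 6(3), $p$ and $q$ operator commute and $p\circ q=p\otimes q$. The general case follows by linearity. ∎

### 6.2 Which Jordan Algebras Occur

Obstructions to composing Jordan algebras go back to Hanche-Olsen [Han85]. Under other hypotheses on composites, [BGW20] excludes the Albert algebra, and [BW14, Wet19] derive the complex field from local tomography. Lemmas 3 and 5 are the versions that we need.

**Lemma 3.** *No $V_A$ has an Albert summand.*

*Proof.* Suppose that $J$ is such a summand, with unit $z$. Take two copies $A_1,A_2$ of $A$. A product state shows that $z_1\circ z_2=z\otimes z\ne0$. Choose a simple summand $S$ of $V_{A_1A_2}$ in which this element has a nonzero component.

Both copies of $J$ map nontrivially into $S$, hence injectively. By Fact 5, $S$ is itself an Albert algebra, so both maps are onto. Lemma 2 now says that all elements of $S$ operator commute. Then $S$ is associative, a contradiction. ∎

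We may therefore represent the space of any composite system as a unital Jordan algebra of complex Hermitian matrices. In such a representation, (5) shows that $p$ and $q$ commute as matrices and that $pq=p\otimes q$. By linearity and induction,
$$[V_{A_i},V_{A_j}]=0\quad(i\ne j),\qquad a_1\otimes\dots\otimes a_k=a_1\cdots a_k. \tag{6}$$

**Lemma 4.** *A spin factor that is a summand of some $V_A$ has $m\in\{2,3,5\}$.*

*Proof.* Let $J$ be such a summand, with unit $z$ and $m\ge4$. Work in a matrix representation of $V_{A_1A_2A_3}$, for three copies of $A$. Write $z_1,z_2,z_3$ for the copies of $z$. Write $s_i$ and $t_i$ for the anticommuting basis elements in the first and second copies. Put $w=s_1s_2s_3s_4$.

The Jordan algebra $V_{A_1A_2}$ contains
$$\big((s_1t_1)\circ(s_2t_2)\big)\circ\big((s_3t_1)\circ(s_4t_2)\big)=(s_1s_2t_1t_2)\circ(s_3s_4t_1t_2)=-wz_2 .$$
In the same way, $wz_3\in V_{A_1A_3}$. By (6),
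$$(wz_2)\otimes z_3=(wz_3)\otimes z_2 .$$
Prepare on $A_2$ a state that takes the value $1$ on $z$. The right side becomes $wz_3$. The left side becomes $y\otimes z_3$ for some $y\in V_{A_1}$. Thus $yz_3=wz_3$.

The matrix $w$ satisfies $wz_1=w$ and $w^2=z_1$. It anticommutes with $s_1,\dots,s_4$ and commutes with $s_j$ for $j\ge5$. The map $a\mapsto az_3$ is an injective Jordan homomorphism on $V_{A_1}$, so these relations give
$$y\in J,\qquad y^2=z,\qquad y\circ s_i=0\ \ (i\le4),\qquad (y\circ s_j)^2=z\ \ (j\ge5).$$
The third relation gives $y=\sum_{j\ge5}y_js_j$. The second gives $\sum_{j\ge5}y_j^2=1$. The last gives $y_j^2=1$ for every $j\ge5$. Hence $m=5$. ∎

**Lemma 5.** *If the theory is locally tomographic, every summand $H_r(\mathbb K)$ with $r\ge2$ has $\mathbb K=\mathbb C$.*

*Proof.* Let $J\cong H_2(\mathbb K)$ be a $2\times2$ corner of the summand, with basis $z,s_1,\dots,s_m$. In a matrix representation of $V_{A_1A_2}$, use the notation of Lemma 4 and put
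$$x=(s_1t_1)\circ(s_2t_2)=s_1s_2t_1t_2 .$$
Then $x^2=z\otimes z\ne0$. By local tomography, $x$ is a linear combination of products $a\otimes b$. Compressing by $z_1z_2$, we may take $a,b\in J$.

Let $P_i(y)=s_i\circ(s_i\circ y)$. On $J$, this is the projection onto the span of $z$ and $s_i$. By (6), $P_i(a\otimes b)=P_i(a)\otimes b$. So on the span of these products,
$$\sum_{i=1}^mP_i=\operatorname{id}+(m-1)P_1P_2 .$$
The matrix $x$ anticommutes with $s_1$ and $s_2$, and it commutes with the other $s_i$. Therefore $P_1x=P_2x=0$, and $P_ix=x$ for $i\ge3$. The displayed identity gives $(m-2)x=x$. So $m=3$, that is, $\mathbb K=\mathbb C$. ∎

### 6.3 Proof of Theorem 3

Item 1 follows from Fact 5 and Lemmas 3 and 4. Item 3 is Lemma 5.

The representation in item 2 is given by Lemma 2 and (6). A state $\omega$ of $A_1\cdots A_k$ is a positive functional on a unital space of Hermitian matrices. By the Hahn–Banach theorem it extends to a state of the full matrix algebra.

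Let $\mathcal A_i$ be the complex matrix algebra generated by $V_{A_i}$. These algebras commute, so multiplication is a $*$-homomorphism from $\mathcal A_1\otimes\dots\otimes\mathcal A_k$. Pull the extended state back along this map. The result is represented by a density matrix $\varrho$ on a tensor product of finite-dimensional Hilbert spaces, and
$$\omega(a_1\otimes\dots\otimes a_k)=\operatorname{Tr}\big[\varrho\,(a_1\otimes\dots\otimes a_k)\big].$$
Measurements on $A_i$ become POVMs in $\mathcal A_i$. This proves the claim about Bell correlations.

For the converse, take as systems the unital algebras of real matrices that are closed under transposition. Compose them by the tensor product over $\mathbb R$. As operations, take the completely positive subunital maps that commute with transposition. Let $V_A$ be the symmetric part of the algebra. This is essentially the category **InvQM** of [BGW20].

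This theory is finite-dimensional and unrestricted. By Wedderburn's theorem, its spaces $V_A$ are exactly those in item 1. It admits successive cancellation, by the following calculation.

Put $e_1=e$, $e_0=u-e$ and $\mathcal M_b(x)=\sqrt{e_b}\,x\sqrt{e_b}$. Let $\psi_b$ be a purification of $\rho_b$. Since $(1-\sqrt t)^2\le1-t$ on $[0,1]$,
$$\big\|\psi_b-\sqrt{g_b}\sqrt{e_b}\,\psi_b\big\|\le2\sqrt\varepsilon .$$
So the success probability is at least $1-4\sqrt\varepsilon$.

The same calculation applies to complex quantum theory with superselection sectors. That theory is locally tomographic and produces every finite-dimensional quantum correlation. ∎

## Appendix A: Proof of Theorem 2

For a state $\rho$ in a theory, define
$$2^{-I_H^\varepsilon(A:B)}=\min\big\{(\rho^A\otimes\rho^B)(T):\ T\text{ a test},\ \rho^{AB}(T)\ge1-\varepsilon\big\},$$
$$2^{I_{\max}(A:B)}=\inf\big\{\lambda:\ \rho^{AB}\le\lambda\,\rho^A\otimes\rho^B\big\}.$$

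**Theorem 4.** *Suppose that a finite-dimensional unrestricted theory admits successive cancellation. Let $0<\varepsilon<1/36$, and let $\rho^{ABC}$ be a state with $I_{\max}(A:B)<\infty$. Then*
$$I_H^{6\sqrt\varepsilon}(AB:C)\ge I_H^\varepsilon(A:C)+I_H^\varepsilon(B:AC)-I_{\max}(A:B)-\log\tfrac1\varepsilon .$$

*Proof.* Use the matrix representation of Theorem 3. Let $E:V_{ABC}\to V_{AC}$ be the map that prepares $\rho^B$. It is positive and unital, and it is the identity on $V_{AC}$.

Kadison's inequality $E(x^2)\ge E(x)^2$ holds, because $E$ maps the spectral projections of $x$ to a POVM. Apply it to $a+tx$ with $a\in V_{AC}$. The constant terms cancel, so the term linear in $t$ must vanish. This gives $E(a\circ x)=a\circ E(x)$. Since $axa=2a\circ(a\circ x)-a^2\circ x$, we obtain
$$E(axa)=aE(x)a\qquad(a\in V_{AC}). \tag{7}$$

Let $T_1$ and $T_2$ be optimal tests for $I_H^\varepsilon(A:C)$ and $I_H^\varepsilon(B:AC)$, with optimal values $\beta_1$ and $\beta_2$. Then $\rho^{AC}(E(T_2))=\beta_2$.

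Let $\Pi\in V_{AC}$ be the spectral projection of $E(T_2)$ for the interval $[0,\beta_2/\varepsilon]$. Markov's inequality gives $\rho(\Pi)\ge1-\varepsilon$. Define the test
$$T=\sqrt{T_1}\,\Pi\,T_2\,\Pi\sqrt{T_1}\in V_{ABC}.$$

Extend $\rho$ to a density matrix and let $\psi$ be a purification. Each of the contractions $\sqrt{T_1}$, $\Pi$ and $\sqrt{T_2}$ moves $\psi$ by at most $\sqrt\varepsilon$. Hence
$$\rho(T)\ge(1-3\sqrt\varepsilon)^2\ge1-6\sqrt\varepsilon .$$

By (7), $E(T)\le(\beta_2/\varepsilon)T_1$. Therefore
$$(\rho^{AB}\otimes\rho^C)(T)\le2^{I_{\max}(A:B)}(\rho^A\otimes\rho^C)\big(E(T)\big)\le2^{I_{\max}(A:B)}\,\frac{\beta_1\beta_2}{\varepsilon}.$$
Taking logarithms proves the theorem. ∎
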